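# Blind adversaries blunt Bayes: a two-sided hardness theorem for adversarial training

Claude

*Autonomous unpublished manuscript*

## Abstract

Cranko, Menon, Nock, Ong, Shi and Walder bound the adversarial loss from below, for every proper loss, by using one perturbation that never reads the label. Their bound has no converse and can vanish when the learner is completely defeated. Later work gives exact formulas, but its attacks read the label and, beyond two classes, depend on the loss.

We strengthen the hardness theorem and prove a sharp converse. With two classes, one label-blind attack with $J$ times the original budget forces a fraction $J/(J+1)$ of the optimal adversarial loss, on every classifier and for all proper losses at once. This constant is optimal for every integer $J\ge1$. The same constant holds within Lipschitz classes. With $k$ classes and a mean budget of $J$ steps, the optimal fraction is $J/(J+\Theta(k))$, and again one attack serves all proper losses. No bound depends on the dimension of the data.

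## 1 Introduction

Adversarial training selects a classifier by its loss on the worst admissible modification of each example. For a class $\mathcal H$, a set $\mathcal A$ of maps of the input space and a distribution $D$, its value is

$$\ell(\mathcal H,\mathcal A,D)=\inf_{h\in\mathcal H}\ \mathbb E_{(X,Y)\sim D}\Big[\sup_{a\in\mathcal A}\ell_Y\big(h(a(X))\big)\Big].$$

For two classes and a proper loss, the hardness theorem of Cranko et al. (2019) states that

$$\ell(\mathcal H,\mathcal A,D)\ \ge\ \Big(\ell^\circ-\tfrac12\inf_{a\in\mathcal A}\beta_a\Big)_+ . \tag{1}$$

Here $\ell^\circ$ is the Bayes risk of a fair coin. The distortion $\beta_a$ generalizes an integral probability metric between the two perturbed class marginals.

The two sides of (1) involve very different adversaries. The one on the left sees the label, the classifier and the loss. The map on the right is fixed before learning and is applied to both classes alike. For canonical losses, it can even be chosen without knowing the loss. We ask how much of the adversarial loss an attack of this second kind can always recover.

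**Our first contribution** (Section 4) is a bound that is never smaller than (1) and has a converse. For every convex class, some label-blind attack with the original budget brings the new bound within a factor $2$ of the adversarial loss. For unrestricted classifiers we obtain more:

> One attack, blind to the label, the classifier and the loss, recovers a fraction $J/(J+1)$ of the adversarial loss with $J$ times the budget. No larger fraction is possible.

**Our second contribution** (Section 5) turns these attacks into deterministic maps when the data have no atoms. It also gives a two-sided theorem for Lipschitz classifiers.

**Our third contribution** (Section 6) treats $k$ classes. At the original budget, no attack can guarantee a positive fraction for all losses once $k=3$, even if it reads the label. A larger budget removes this obstruction:

> With a mean budget of $J$ steps, one blind attack recovers a fraction $J/(J+14k)$ for all proper losses. This is optimal up to the constant $14$, even for attacks that know the loss.

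## 2 Related work

For unrestricted classifiers, exact formulas have superseded (1). Bhagoji et al. (2019) and Pydi and Jog (2020) express the binary adversarial error through optimal transport. Frank and Niles-Weed (2022) treat binary surrogate losses and show that the optimal attack can be chosen independently of the loss. This parallels the least favourable pairs of Huber and Strassen (1973).

For several classes, dual formulas are known for cross-entropy (Wang et al., 2020), for the error (García Trillos, Jacobs and Kim, 2023) and for general convex losses (García Trillos and García Trillos, 2025). Bose et al. (2020) prove a minimax theorem for convex classes, and Meunier et al. (2021) prove one for randomized classifiers.

All these attacks may read the label, and the multiclass formulas treat one loss at a time. Huber–Strassen theory is known not to extend directly to several hypotheses (Fauß et al., 2021). In information privacy, Basciftci et al. (2016) compare mechanisms that do and do not observe the sensitive variable. They prove inclusions between trade-off regions and give conditions for equality. To our knowledge, neither the sharp comparison below nor a multiclass attack that is nearly optimal for all proper losses was known.

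Several of our tools are borrowed.

- Lemma 1 is a form of maximum entropy duality (Grünwald and Dawid, 2004; Farnia and Tse, 2016). Its error term is a multiaccuracy error, as in Gopalan et al. (2023).
- The binary proof uses the suprema and infima over balls that appear in Frank and Niles-Weed (2022). We average them over radii, in the spirit of the shifting technique of Hochbaum and Maass (1985).
- The multiclass proof uses a variant of the exponential mechanism (McSherry and Talwar, 2007), with a convexified inverse sensitivity score (Asi and Duchi, 2020). Its moment estimate is an analogue of one by Kalai and Vempala (2006). That privacy implies robustness was observed by Lecuyer et al. (2019).

## 3 Definitions and notations

▷ *Proper losses.* There are $k\ge2$ labels, and $\Delta$ is the simplex over them, with vertices $e_y$. A loss is a continuous map $\ell:\Delta\to[0,\infty]^k$ that is finite on the relative interior of $\Delta$. All our losses are **proper**: with $0\cdot\infty=0$,

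$$L(p):=\langle p,\ell(p)\rangle\le\langle p,\ell(q)\rangle\qquad\text{for all }p,q\in\Delta .$$

Examples are the log, square and Matsushita losses. The canonical link is $g(p)=(\ell_{y_0}(p)-\ell_y(p))_{y\ne y_0}$, for a fixed label $y_0$.

When $k=2$, the labels are $\pm1$, we take $y_0=-1$, and we identify $p$ with $p_1\in[0,1]$. Then $g=-L'$ and $\ell^\circ=L(1/2)$.

▷ *Adversaries.* The input space $\mathcal X$ is a compact metric space. The admissible moves form a closed, symmetric and reflexive relation $\Gamma\subseteq\mathcal X^2$. The set $\mathcal A$ consists of all Borel maps whose graph lies in $\Gamma$. Let $d(x,z)\in\{0,1,\dots,\infty\}$ be the least number of moves leading from $x$ to $z$.

For norm balls of radius $r$ in a convex set, $d(x,z)=\lceil\|x-z\|/r\rceil$, so $J$ steps mean radius $Jr$. Norm balls in all of $\mathbb R^n$ are covered by adding a point at infinity that is related only to itself.

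▷ *Attacks.* An **attack** $\mu$ is a law of $(X,Y,Z)$ with $(X,Y)\sim D$, where $Z$ is the perturbed input. It is **$J$-step** if $d(X,Z)\le J$ almost surely. It is **blind** if $Z$ and $Y$ are independent given $X$. A map $a$ is identified with the blind attack $Z=a(X)$. We write $\eta(X)=\mathbb E[e_Y\mid X]$ and $\eta_\mu(Z)=\mathbb E[e_Y\mid Z]$.

▷ *Classifiers.* A classifier is a Borel map $h:\mathcal X\to\Delta$, so any inverse link is absorbed into $h$. Classes are nonempty. Put

$$R_\ell(h)=\mathbb E\sup_{d(X,z)\le1}\ell_Y(h(z)),\qquad V_\ell=\inf_h R_\ell(h),$$

$$B_\ell(\mu)=\inf_h\mathbb E_\mu\,\ell_Y(h(Z))=\mathbb E_\mu L(\eta_\mu(Z)).$$

Both infima range over all classifiers. Thus $V_\ell$ is the optimal adversarial loss, and $B_\ell(\mu)$ is the loss of the best classifier designed with full knowledge of $\mu$. The supremum in $R_\ell$ is universally measurable, and $\ell(\mathcal H,\mathcal A,D)=\inf_{\mathcal H}R_\ell$.

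A class $\mathcal H$ is **convex** for $\ell$ if its members are continuous, their losses are finite, and $g\circ\mathcal H$ is a convex set of functions. For the logistic loss, examples are affine scores, Lipschitz scores, and balls in a reproducing kernel Hilbert space with a continuous kernel.

For $k=2$, a convex class is **stable** if it is closed under the two operations

$$h^+(x)=\max_{d(x,z)\le1}h(z),\qquad h^-(x)=\min_{d(x,z)\le1}h(z).$$

▷ *The recentred distortion.* With $\pi=\Pr[Y=1]$, the distortion in (1) is the case $\mu=a$ of

$$\beta_\mu=\sup_{h\in\mathcal H}\mathbb E_\mu\big[Y\,g(h(Z))\big]+2\pi L(1)+2(1-\pi)L(0). \tag{2}$$

It measures how well $\mathcal H$ correlates with the residual of the constant forecast $1/2$. We replace that forecast by any Borel map $q:\mathcal X\to\Delta$ and set

$$\gamma_{\mathcal H}(\mu,q)=\sup_{h\in\mathcal H}\mathbb E_\mu\big\langle q(Z)-e_Y,\ \ell(h(Z))\big\rangle,$$

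$$\boxed{\ \Lambda_\ell(\mathcal H,\mu)=\sup_q\big\{\mathbb E_\mu L(q(Z))-\gamma_{\mathcal H}(\mu,q)\big\}.\ }$$

Whenever these quantities are used, we assume that $\ell(h(Z))$ is integrable for each $h\in\mathcal H$. This is automatic for convex classes. For $k=2$, the integrand in $\gamma_{\mathcal H}$ is $(1_{Y=1}-q(Z))\,g(h(Z))$.

**Lemma 1.** *For every class and every attack,*

$$B_\ell(\mu)\ \le\ \Lambda_\ell(\mathcal H,\mu)\ \le\ \inf_{h\in\mathcal H}\mathbb E_\mu\,\ell_Y(h(Z)).$$

*The second inequality is an equality if $\mathcal H$ is convex for $\ell$.*

(Proof in Appendix A.)

## 4 Main result: the two-sided hardness theorem

**Theorem 2.** *Let $k=2$ and let $J\ge1$ be an integer.*

*(i) For every loss, every class and every one-step attack $\mu$, we have $\ell(\mathcal H,\mathcal A,D)\ge\Lambda_\ell(\mathcal H,\mu)$. For every $a\in\mathcal A$,*

$$\ell(\mathcal H,\mathcal A,D)\ \ge\ \Lambda_\ell(\mathcal H,a)\ \ge\ \big(\ell^\circ-\tfrac12\beta_a\big)_+ .$$

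*(ii) Let $\mathcal H$ be convex for $\ell$, and also stable if $J\ge2$. Then some blind $J$-step attack $\mu$ satisfies*

$$\Lambda_\ell(\mathcal H,\mu)\ \ge\ \frac{J}{J+1}\,\ell(\mathcal H,\mathcal A,D).$$

*(iii) There is one blind $J$-step attack $\mu$, depending only on $D$, $\Gamma$ and $J$, such that for every proper loss and every class,*

$$\Lambda_\ell(\mathcal H,\mu)\ \ge\ B_\ell(\mu)\ \ge\ \frac{J}{J+1}\,V_\ell .$$

*(iv) For every $J$, the constant in (ii) and (iii) is optimal. This holds already on an interval, for smooth losses, and for attacks that know the loss.*

(Proof of (i)–(iii) in Appendix C, and of (iv) in Section 7.)

Part (i) contains (1). Its proof uses no assumption on $\mathcal X$ or $\Gamma$, so it applies to arbitrary sets of measurable maps, as (1) does. With $J=1$, parts (i) and (ii) show that blind attacks determine the adversarial loss of any convex class within a factor $2$. Section 7 shows that (1) has no such guarantee for any factor.

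Part (iii) combines the advantages of (1) and of the later exact formulas. The attack ignores the label and the loss, while the loss it forces is compared with the exact value $V_\ell$.

▷ *A converse for integral probability metrics.* Cranko et al. call a class $\epsilon$-defeated if its adversarial loss is at least $(1-\epsilon)\ell^\circ$. They show that a small distortion suffices for this. For the defeat of all classifiers, a small distortion is also necessary, once the budget is multiplied by $J$.

**Corollary 3.** *Suppose that $\ell^\circ>0$, $L(0)=L(1)=0$ and $L(p)\le\ell^\circ\big(1-\frac12(2p-1)^2\big)$. If $V_\ell\ge(1-\epsilon)\ell^\circ$, then the attack of Theorem 2(iii) satisfies*

$$\beta_\mu\le M\sqrt{2\epsilon+\frac2{J+1}}$$

*for every class whose members satisfy $|g\circ h|\le M$.*

*Proof.* We have $B_\ell(\mu)\ge(1-\epsilon-\frac1{J+1})\ell^\circ$. Hence $\mathbb E(2\eta_\mu(Z)-1)^2\le2\epsilon+\frac2{J+1}$. Condition on $Z$ in (2) and apply the Cauchy–Schwarz inequality. ∎

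The hypotheses hold for the square and Matsushita losses. They hold for the log loss by Pinsker's inequality.

## 5 Monge adversaries

The attacks of Theorem 2 are randomized, whereas (1) uses maps. For atomless data, the difference costs arbitrarily little. Let $\omega_f$ denote the modulus of continuity of $f:\mathcal X\to\mathbb R^k$ in the maximum norm.

**Theorem 4.** *Let $k\ge2$ and $\delta>0$. Suppose that the law of $X$ has no atoms and that $\mu$ is a blind attack with $d(X,Z)$ bounded. Then there are Borel maps $a$ and $\hat a$ with the following properties.*

*(i) The variable $d(X,a(X))$ is stochastically dominated by $d(X,Z)$. If $\mu$ is $J$-step, then $d(x,a(x))\le J$ everywhere.*

*(ii) Whenever $\ell\circ h$ is finite and continuous, $\mathbb E\,\ell_Y(h(a(X)))\ge\mathbb E_\mu\ell_Y(h(Z))-\omega_{\ell\circ h}(\delta)$.*

*(iii) The map $\hat a$ has finite range, is everywhere within distance $\delta$ of $a$, and satisfies $B_\ell(\hat a)\ge B_\ell(\mu)$ for every loss.*

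(Proof in Appendix D.)

**Corollary 5.** *Let $k=2$, let $\mathcal X$ be a compact convex subset of a normed space, and let the law of $X$ have no atoms. Write $\mathcal A_r$ for the adversary of radius $r$, and take $\mathcal A=\mathcal A_r$.*

*(i) For every $R>Jr$, one map $\hat a\in\mathcal A_R$ satisfies $B_\ell(\hat a)\ge\frac J{J+1}V_\ell$ for all proper losses.*

*(ii) Suppose that $g$ is an increasing bijection from $(0,1)$ onto $\mathbb R$, as for the log loss. Let $\mathcal H$ consist of all $h:\mathcal X\to(0,1)$ for which $g\circ h$ is $K$-Lipschitz. Then*

$$\frac J{J+1}\,\ell(\mathcal H,\mathcal A_r,D)\ \le\ \sup_{a\in\mathcal A_{Jr}}\Lambda_\ell(\mathcal H,a)\ \le\ \ell(\mathcal H,\mathcal A_{Jr},D).$$

(Proof in Appendix D.) The factor in (ii) depends on none of $K$, $r$, the norm and the dimension.

## 6 From two to many classes

The binary proof uses the order of $[0,1]$: all proper losses agree on the worst prediction for a given label. This fails on a larger simplex, and so does the conclusion for $J=1$.

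**Proposition 6.** *Let $k=3$ and $\epsilon>0$. There is a finite instance on which every one-step attack $\mu$, blind or not, has $B_\ell(\mu)<\epsilon V_\ell$ for some smooth proper loss.*

(Proof in Section 7.) Our second main theorem determines the mean budget that overcomes this obstruction.

**Theorem 7.** *For every $k\ge2$ and $s>0$, there is one blind attack $\mu$ such that*

$$\mathbb E_\mu\,e^{d(X,Z)/s}\le2\qquad\text{and}\qquad B_\ell(\mu)\ge e^{-(4k+2)/s}\,V_\ell\quad\text{for every proper loss }\ell. \tag{3}$$

*Moreover:*

*(i) For every real $J>0$, one blind attack with $\mathbb E\,d(X,Z)\le J$ satisfies $B_\ell(\mu)\ge\frac{J}{J+14k}V_\ell$ for all proper losses.*

*(ii) For $0<\epsilon<1$ and $J=\lceil\frac{10k}\epsilon\log\frac4\epsilon\rceil$, one blind $J$-step attack satisfies $B_\ell(\mu)\ge V_\ell-\epsilon$ for all proper losses with values in $[0,1]^k$.*

*(iii) Let $c=2^{-14}$. For all $k\ge2$ and $J>0$, there are an instance and a smooth proper loss with values in $[0,1]^k$ such that $V_\ell>0$ and every blind attack with $\mathbb E\,d(X,Z)\le J$ has*

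$$B_\ell(\mu)\le\frac J{J+ck}\,V_\ell .$$

*The same statement holds with the conclusion $B_\ell(\mu)\le V_\ell-c\min\{1,k/J\}$.*

(Proof of (3), (i) and (ii) in Appendix E, and of (iii) in Section 7.)

Statements (3) and (i) include unbounded losses such as cross-entropy. For norm balls in a compact convex set, $d$ is bounded, so Theorem 4 again supplies deterministic maps for atomless data.

## 7 Toy examples and optimality

Each example uses a finite set $U\subset[0,\infty)^k$ of at least two loss vectors. Put $L_U(p)=\min_{u\in U}\langle p,u\rangle$. We first approximate $L_U$ by the Bayes risk of a smooth proper loss.

Fix $\tau>0$. For a distribution $w$ on $U$, set $\Omega(w)=\tau\,\mathrm{KL}(w\|\mathrm{unif})/\log|U|$, which lies in $[0,\tau]$. Let $w(p)$ be the softmax distribution that minimizes $\sum_uw_u\langle p,u\rangle+\Omega(w)$. Then

$$\ell(p)=\sum_uw_u(p)\,u+\Omega(w(p))\mathbf 1$$

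is smooth and proper, and $L_U\le L\le L_U+\tau$. We use two consequences.

- Every one-step attack $\mu$ gives $V_\ell\ge B_\ell(\mu)\ge\mathbb E L_U(\eta_\mu(Z))$.
- Every attack $\mu$ and every Borel rule $v:\mathcal X\to\operatorname{conv}U$ give $B_\ell(\mu)\le\mathbb E L_U(\eta_\mu(Z))+\tau\le\mathbb E\,v_Y(Z)+\tau$.

▷ *A 1D problem: proof of Theorem 2(iv).* Let $\mathcal X=[-J-1,J+1]$, with moves of length at most $1$. Let $Y$ be a fair sign and let $W$ be independent and uniform on $\{-J,-J+2,\dots,J\}$. Put $X=W+Y$ and $U=\{(0,1),(1,0)\}$. The one-step attack $Z=W$ is independent of $Y$, so $V_\ell\ge1/2$.

The two endpoints of $\mathcal X$ determine the label and have total probability $1/(J+1)$. Every other atom has $\eta=1/2$. Under any blind attack with $|Z-X|<J+1$, the sign of $Z$ is correct when $X$ is an endpoint, and is otherwise wrong with probability $1/2$. Hence

$$B_\ell(\mu)\le\frac12\cdot\frac J{J+1}+\tau .$$

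Letting $\tau\to0$ proves optimality in (iii).

For (ii), let $\mathcal H$ be the class of all continuous classifiers. It is convex because $g$ is continuous and strictly increasing on $[0,1]$, and it is stable. Lemma 1 and Lusin's theorem give $\Lambda_\ell(\mathcal H,\mu)=B_\ell(\mu)$, while $\ell(\mathcal H,\mathcal A,D)\ge V_\ell$. ∎

The same data separate the new bound from (1). Take the logistic loss and affine scores. The adversarial loss equals $\ell^\circ$. Every $a\in\mathcal A$ has

$$\mathbb E[Ya(X)]=\frac{a(J+1)-a(-J-1)}{2(J+1)}>0,$$

so $\beta_a=\infty$ and (1) gives zero. In contrast, $\Lambda_\ell(\mathcal H,\mathrm{Id})\ge B_\ell(\mathrm{Id})=\frac J{J+1}\ell^\circ$.

▷ *A star: proof of Proposition 6.* For $n\ge2$, take paths $o-z_j-x_j$, $1\le j\le n$, with a common centre $o$. Give label 1 mass $1/S$ at $o$. Give labels 2 and 3 masses $n^j/S$ and $n^{-j}/S$ at $x_j$, where $S$ normalizes the total. Choose $U_j$ so that

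$$L_{U_j}(p)=S\min\{p_1,\ n^{-j}p_2,\ n^jp_3\},$$

and let $\ell^j$ be the corresponding smooth loss. Sending $o$ and $x_j$ to $z_j$ shows that $V_{\ell^j}\ge1$.

In one step, the three labels can meet only at the points $z_i$. If an attack sends a fraction $t_i$ of label 1 to $z_i$, then

$$B_{\ell^j}(\mu)\le\sum_i\min\{t_i,n^{-|i-j|}\}+\tau\le t_j+\frac2{n-1}+\tau .$$

Some $t_j$ is at most $1/n$. Take $n$ large and $\tau$ small. ∎

▷ *Laplace noise and random subsets: proof of Theorem 7(iii).* The first instance is $\mathbb R^k$, with moves of $\ell_1$ length at most $1$. Put $\sigma=32\max\{1,J/k\}$. Let $Y$ be uniform and let $X=W+e_Y$. The coordinates of $W$ are independent of each other and of $Y$, with density $e^{-|w|/\sigma}/(2\sigma)$.

For $b\in[-1,1]^k$ with coordinate mean $\bar b$, put $u^b_y=\frac12-\frac14(b_y-\bar b)\in[0,1]$. Let $U=\{u^b:b\in\{-1,1\}^k\}$. The attack $Z=W$ gives $V_\ell\ge1/2$.

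Let $\phi(z)$ be $z/\sigma$ clipped coordinatewise to $[-1,1]$, and use the rule $v(z)=u^{\phi(z)}$. For a blind attack,

$$\mathbb E\,v_Y(Z)=\tfrac12-\tfrac14\,\mathbb E\big\langle\eta(X)-\tfrac1k\mathbf 1,\ \phi(Z)\big\rangle .$$

When $Z=X$, the last expectation equals

$$\Big(1-\frac1k\Big)\frac1\sigma\int_0^1\Pr[|W_1+t|<\sigma]\,dt\ \ge\ \frac1{4\sigma},$$

because the probability is $1-e^{-1}\cosh(t/\sigma)\ge1/2$.

The posterior $\eta_y(x)$ is proportional to $e^{(|x_y|-|x_y-1|)/\sigma}$. Therefore $|\eta_y-1/k|\le(e^{2/\sigma}-1)/k\le4/(k\sigma)$. Also $\|\phi(Z)-\phi(X)\|_1\le d(X,Z)/\sigma$. So the attack changes that expectation by at most $4J/(k\sigma^2)\le1/(8\sigma)$, and

$$B_\ell(\mu)\le\tfrac12-2^{-10}\min\{1,k/J\}+\tau . \tag{4}$$

For the second instance, let $m=\lfloor k/2\rfloor$ and use only the labels $1,\dots,2m$. Inputs are subsets of these labels, and a move adds or removes one element. Let $X$ be a uniform $m$-subset and let $Y$ be uniform in $X$. Take $U=\{e_1,\dots,e_{2m}\}$.

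Consider the attack that removes exactly one element: $Y$ with probability $(m+1)/(2m)$, and each other element of $X$ with probability $1/(2m)$. Given $Z$, a label outside $Z$ arises in one way, of weight $m+1$. A label inside $Z$ arises in $m+1$ ways, each of weight $1$. The posterior is therefore uniform, and $V_\ell\ge1/(2m)$.

Let $v(z)$ be the uniform probability vector on the complement $z^c$ if $|z^c|\ge m/2$, and on all $2m$ labels otherwise. In the first case,

$$\langle\eta(x),v(z)\rangle=\frac{|x\setminus z|}{m|z^c|}\le\frac{2d(x,z)}{m^2}.$$

In the second case the left side is $1/(2m)$ and $d(x,z)>m/2$, so the same upper bound holds. Since $m\ge k/3$, every blind attack with mean budget $J$ has

$$B_\ell(\mu)\le\frac{2J}{m^2}+\tau\le\frac{12J}k\,V_\ell+\tau . \tag{5}$$

Put $\theta=k/J$ and let $\tau\to0$. If $\theta\le24$, the bound on $B_\ell/V_\ell$ from (4) tends to at most $1-\theta/12288$. If $\theta>24$, the bound from (5) tends to $12/\theta\le(1+\theta/24)^{-1}$. Both are strictly below $(1+c\theta)^{-1}$, so a small $\tau$ gives the multiplicative claim. The additive claim follows from (4). For small $\tau$, dividing the loss by $1+\tau$ preserves both claims and puts its values in $[0,1]^k$. ∎

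## 8 Conclusion

Recentring the distortion of Cranko et al. gives a hardness theorem with a converse. Blind attacks recover exactly the fraction $J/(J+1)$ in the worst case for two classes. They recover $J/(J+\Theta(k))$ for $k$ classes under a mean budget. For unrestricted classifiers, one attack achieves this for all proper losses.

Two questions remain open. First, with $k\ge3$ classes and an almost sure budget, our upper and lower bounds on the number of steps differ by a factor $\log(1/\epsilon)$. Second, our attacks depend on $D$ and are obtained by compactness. We give no efficient algorithm for finding them.

# Appendix

We use four classical results.

**Minimax** (Fan, 1953). Let $M$ be a nonempty compact convex set in a Hausdorff topological vector space, and let $\Theta$ be a nonempty set. Let $f:M\times\Theta\to\mathbb R$ be concave and upper semicontinuous in its first argument. Suppose that for all $\theta',\theta''\in\Theta$ and $t\in[0,1]$, some $\theta$ satisfies $f(\cdot,\theta)\le(1-t)f(\cdot,\theta')+tf(\cdot,\theta'')$. Then $\max_M\inf_\Theta f=\inf_\Theta\max_Mf$.

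**Selection** (Bertsekas and Shreve, 1978, Proposition 7.33). Let $F$ be a closed subset of a product of two compact metric spaces, and let $f:F\to\mathbb R$ be continuous. On the first projection of $F$, the maximum of $f$ over each section is attained by a Borel selector.

**Knaster–Kuratowski–Mazurkiewicz (KKM).** Let $F_y\subseteq\Delta$ be closed sets, one for each label. If every $q\in\Delta$ lies in some $F_y$ with $q_y>0$, then $\bigcap_yF_y\neq\emptyset$.

**Purification** (Dvoretzky et al., 1951). Take finitely many finite atomless Borel measures $\lambda_i$ on $\mathcal X$, and finitely many Borel functions $\kappa_t\ge0$ with sum $1$. Then some Borel map $\chi$ satisfies $\lambda_i(\chi=t)=\int\kappa_t\,d\lambda_i$ for all $i$ and $t$.

## A Proof of Lemma 1

Let $(p^n)$ be dense in the relative interior of $\Delta$. Properness and continuity give

$$L(p)=\inf_n\langle p,\ell(p^n)\rangle . \tag{6}$$

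Hence $L$ is bounded, concave and upper semicontinuous.

Conditioning on $Z$ shows that $\gamma_{\mathcal H}(\mu,\eta_\mu)=0$. This proves the first inequality. Next, put

$$f(q,h)=\mathbb E L(q(Z))-\mathbb E\langle q(Z)-e_Y,\ell(h(Z))\rangle,$$

so that $\Lambda_\ell(\mathcal H,\mu)=\sup_q\inf_hf(q,h)$. By properness, $f(q,h)\le\mathbb E\,\ell_Y(h(Z))$, with equality at $q=h$. This proves the second inequality.

Now let $\mathcal H$ be convex. The maps $q$ form a weakly compact convex set in $L^2$ of the law of $Z$. The function $f(\cdot,h)$ is concave. It is upper semicontinuous in norm by Fatou's lemma, and hence weakly upper semicontinuous. The coordinates of $q-e_Y$ sum to zero, so $f$ is affine in $g\circ h$. The minimax theorem gives the equality. ∎

## B From finitely many predictions to all losses

Let $S_\ell=\{v\in\mathbb R^k:\langle p,v\rangle\ge L(p)\text{ for all }p\in\Delta\}$. This set is convex and contains every finite vector $\ell(q)$. Inequalities between vectors are coordinatewise. The next fact is standard (compare Predd et al., 2009).

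**Lemma 8.** *For every $v\in S_\ell$, some $q\in\Delta$ has $\ell(q)\le v$.*

*Proof.* The sets $F_y=\{q:\ell_y(q)\le v_y\}$ are closed. Since $\langle q,\ell(q)\rangle\le\langle q,v\rangle$, each $q$ lies in some $F_y$ with $q_y>0$. Apply KKM. ∎

**Lemma 9.** *We have $B_\ell(\mu)=\inf_v\mathbb E_\mu v_Y(Z)$, where $v$ ranges over the continuous maps $\mathcal X\to S_\ell$. In particular, $B_\ell$ is concave and weakly upper semicontinuous.*

*Proof.* Conditioning on $Z$ gives $\mathbb E\,v_Y(Z)\ge B_\ell(\mu)$. By (6) and dominated convergence,

$$\mathbb E\min_{n\le N}\langle\eta_\mu(Z),\ell(p^n)\rangle\ \longrightarrow\ B_\ell(\mu).$$

The left side equals $\mathbb E\,v_Y(Z)$ for a Borel map $v$ into the polytope $\operatorname{conv}\{\ell(p^n):n\le N\}\subseteq S_\ell$. By Lusin's theorem, $v$ is continuous on a closed set of probability arbitrarily close to one. Extend it from that set by Tietze's theorem and project onto the polytope. This changes the expectation arbitrarily little. ∎

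Let $\mathcal M$ be either the set of blind $J$-step attacks, or the set of blind attacks with $\mathbb Ee^{d(X,Z)/s}\le2$. Both contain the identity. We check that both are convex and weakly compact.

Each set $\{d\le m\}$ is closed, by compactness of $\mathcal X$ and closedness of $\Gamma$. So $d$ is lower semicontinuous, and both budget constraints are closed and convex. Blindness says that

$$\mathbb E\big[(1_{Y=y}-\eta_y(X))\,f(X,Z)\big]=0$$

for all $y$ and all continuous $f$. These linear conditions are weakly closed, because the law of $X$ is fixed and $\eta_y$ can be approximated in $L^1$ by continuous functions.

A **cover** consists of nonempty closed sets $C_1,\dots,C_n$ with union $\mathcal X$, together with predictions $q^1,\dots,q^n\in\Delta$.

**Lemma 10.** *Let $\rho>0$. Assume the following for all losses $\ell^1,\dots,\ell^m$, with sum $\bar\ell$, and every cover for which each $\bar\ell(q^j)$ is finite. There are an attack in $\mathcal M$ and a jointly distributed index $I$ such that $Z\in C_I$ and*

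$$\mathbb E\,\bar\ell_Y(q^I)\ge\rho\sum_iV_{\ell^i}. \tag{7}$$

*Then one attack $\mu\in\mathcal M$ satisfies $B_\ell(\mu)\ge\rho V_\ell$ for all losses.*

*Proof.* Fix $\ell^1,\dots,\ell^m$. Their sum is proper, and $B_{\bar\ell}=\sum_iB_{\ell^i}$.

Fix a continuous map $v:\mathcal X\to S_{\bar\ell}$ and $\delta>0$. Cover $\mathcal X$ by finitely many closed sets $C_j$, with points $z_j\in C_j$, such that $\|v-v(z_j)\|_\infty\le\delta$ on $C_j$. By Lemma 8, choose $q^j$ with $\bar\ell(q^j)\le v(z_j)$. The assumption gives an attack with

$$\mathbb E\,v_Y(Z)\ \ge\ \mathbb E\,\bar\ell_Y(q^I)-\delta\ \ge\ \rho\sum_iV_{\ell^i}-\delta .$$

The continuous maps into $S_{\bar\ell}$ form a convex set. Lemma 9 and the minimax theorem therefore give

$$\max_{\mu\in\mathcal M}\sum_iB_{\ell^i}(\mu)=\inf_v\max_{\mu\in\mathcal M}\mathbb E_\mu v_Y(Z)\ \ge\ \rho\sum_iV_{\ell^i}.$$

Apply this to the losses $w_i\ell^i$, for each probability vector $w$. A second use of the minimax theorem yields

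$$\max_{\mu\in\mathcal M}\min_i\big(B_{\ell^i}(\mu)-\rho V_{\ell^i}\big)=\inf_w\max_{\mu\in\mathcal M}\sum_iw_i\big(B_{\ell^i}(\mu)-\rho V_{\ell^i}\big)\ge0 .$$

So the closed sets $\{\mu\in\mathcal M:B_\ell(\mu)\ge\rho V_\ell\}$ have the finite intersection property. By compactness, they have a common point. ∎

## C Proof of Theorem 2(i)–(iii)

**Part (i).** A one-step attack has $\mathbb E\,\ell_Y(h(Z))\le R_\ell(h)$. Lemma 1 then gives $\Lambda_\ell(\mathcal H,\mu)\le\ell(\mathcal H,\mathcal A,D)$.

Taking $q\equiv1/2$ and using (2) gives

$$\Lambda_\ell(\mathcal H,a)\ \ge\ \ell^\circ-\tfrac12\beta_a+\pi L(1)+(1-\pi)L(0)\ \ge\ \ell^\circ-\tfrac12\beta_a .$$

Finally, $\Lambda_\ell(\mathcal H,a)\ge B_\ell(a)\ge0$.

**The averaging argument.** Every binary proper loss has $\ell_1$ nonincreasing and $\ell_{-1}$ nondecreasing. Indeed, for $0<p<q<1$, the affine function

$$t\mapsto t\big(\ell_1(q)-\ell_1(p)\big)+(1-t)\big(\ell_{-1}(q)-\ell_{-1}(p)\big)$$

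is nonnegative at $p$ and nonpositive at $q$. It is therefore nonnegative at $0$ and nonpositive at $1$. Continuity extends the monotonicity to the endpoints.

Let $F\subseteq\mathcal X\times[0,1]$ be closed, with first projection $\mathcal X$. For integers $t$, define the Borel classifiers

$$f_t(x)=\begin{cases}\max\{c:(z,c)\in F,\ d(x,z)\le t\},&t\ge0,\\ \min\{c:(z,c)\in F,\ d(x,z)\le-t\},&t<0.\end{cases}$$

Let $T_n=\{-n,-n+2,\dots,n\}$, a set with $n+1$ elements.

**Lemma 11.** *There is a random pair $(Z,Q)\in F$, generated from $X$ and independent randomness, such that $d(X,Z)\le J$ and, for every loss,*

$$\mathbb E\,\ell_Y(Q)\ \ge\ \frac1{J+1}\sum_{t\in T_{J-1}}R_\ell(f_t).$$

*Proof.* Let $d(x,x')\le1$. We claim that $f_t(x')\le f_{t+1}(x)$ for every integer $t$.

- If $t\ge0$, the $t$-step ball around $x'$ lies in the $(t+1)$-step ball around $x$.
- If $t\le-2$, the $|t|$-step ball around $x'$ contains the $(|t|-1)$-step ball around $x$.
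- If $t=-1$, the pair $(x,f_0(x))$ is admissible in the minimum defining $f_{-1}(x')$.

This proves the claim. Exchanging $x$ and $x'$, we obtain

$$f_{t-1}(x)\le f_t(x')\le f_{t+1}(x).$$

By monotonicity of the partial losses, for $y=\pm1$,

$$\sup_{d(x,x')\le1}\ell_y(f_t(x'))\le\ell_y(f_{t-y}(x)).$$

For either label, $t\mapsto t-y$ maps $T_{J-1}$ injectively into $T_J$. Since losses are nonnegative,

$$\sum_{t\in T_{J-1}}R_\ell(f_t)\le\sum_{t\in T_J}\mathbb E\,\ell_Y(f_t(X)).$$

Now draw $t$ uniformly from $T_J$, independently of $(X,Y)$. Let $(Z,Q)$ be a Borel choice of a pair attaining $f_t(X)$. The right side above is then $(J+1)\,\mathbb E\,\ell_Y(Q)$. ∎

**Part (ii).** Let $\mathcal M$ be the set of blind $J$-step attacks. Fix $h\in\mathcal H$ and let $F$ be its graph, so that $Q=h(Z)$. We have $f_0=h$. Moreover $f_{t+1}=f_t^+$ for $t\ge0$, and $f_{t-1}=f_t^-$ for $t\le0$. Thus $f_t\in\mathcal H$ for all $t\in T_{J-1}$. When $J=1$, this needs no stability, because $T_0=\{0\}$. Lemma 11 gives

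$$\max_{\mu\in\mathcal M}\mathbb E_\mu\ell_Y(h(Z))\ge\frac J{J+1}\,\ell(\mathcal H,\mathcal A,D). \tag{8}$$

Given $h',h''\in\mathcal H$ and $\theta\in[0,1]$, convexity provides $h\in\mathcal H$ and a scalar function $b$ with

$$\ell(h(x))=(1-\theta)\,\ell(h'(x))+\theta\,\ell(h''(x))-b(x)\mathbf 1 .$$

Taking the inner product with $h(x)$ and using properness shows that $b(x)\ge0$. Also, $\mathbb E_\mu\ell_Y(h(Z))$ is affine and continuous in $\mu$. The minimax theorem therefore turns (8) into a single attack that works for all $h\in\mathcal H$. The equality in Lemma 1 completes this part.

**Part (iii).** Given a cover, apply Lemma 11 to $F=\bigcup_jC_j\times\{q^j\}$. Let $I$ be the first index with $Z\in C_I$ and $Q=q^I$. Since $R_\ell(f_t)\ge V_\ell$, this one attack satisfies

$$\mathbb E\,\ell_Y(q^I)\ge\frac J{J+1}V_\ell$$

for every loss. Summing over $\ell^1,\dots,\ell^m$ gives (7) with $\rho=J/(J+1)$. Lemmas 10 and 1 complete the proof. ∎

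## D Proof of Theorem 4 and Corollary 5

**Theorem 4.** Partition $\mathcal X$ into finitely many nonempty Borel cells $E_j$ of diameter at most $\delta$, and fix points $z_j\in E_j$. Let $T$ be the pair formed by the cell index of $Z$ and the number $d(X,Z)$. It takes finitely many values. For $t=(j,m)$, put

$$\kappa_t(x)=\Pr[T=t\mid X=x],\qquad F_t(x)=\{z\in\overline{E_j}:d(x,z)\le m\}.$$

The set $O_t=\{x:F_t(x)=\emptyset\}$ is open, and $\kappa_t=0$ almost everywhere on it.

Let $D_X$ be the law of $X$. Apply purification to the measures $\eta_yD_X$ and $1_{O_t}D_X$. The resulting map $\chi$ satisfies

$$\Pr[Y=y,\ \chi(X)=t]=\int\eta_y\kappa_t\,dD_X=\Pr[Y=y,\ T=t], \tag{9}$$

where the second equality uses blindness. It also satisfies $F_{\chi(x)}(x)\ne\emptyset$ almost everywhere. On the exceptional null set, redefine $\chi(x)=(j,0)$, where $x\in E_j$.

Let $a(x)$ be a Borel selection from $F_{\chi(x)}(x)$. Let $\hat a(x)=z_j$, where $j$ is the first component of $\chi(x)$.

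The number $d(x,a(x))$ is at most the second component of $\chi(x)$, which proves (i). By (9), we can couple $(Y,a(X))$ and $(Y,Z)$ so that the labels agree and the inputs lie in the same closed cell. This proves (ii). Finally, $a(x)$ and $\hat a(x)$ lie in the same closed cell, and $(Y,\hat a(X))$ has the law of $Y$ paired with a function of $Z$. Passing to a function of $Z$ cannot decrease the Bayes risk, which proves (iii). ∎

**Corollary 5.** Part (i) follows from Theorem 2(iii) and Theorem 4 with $\delta=R-Jr$.

In part (ii), the class is convex. To check stability, let $f$ be $K$-Lipschitz and let $z$ be within distance $r$ of $x$. For any $x'$, the segment from $z$ to $x'$ contains a point $z'$ with $\|z'-x'\|\le r$ and $\|z'-z\|\le\|x-x'\|$. Hence $f^+$ and $f^-$ are $K$-Lipschitz. These operations commute with the increasing map $g$, so $\mathcal H$ is stable.

The partial losses are monotone in opposite directions, so $|\ell_y(p)-\ell_y(q)|\le|g(p)-g(q)|$. Thus $\omega_{\ell\circ h}(\delta)\le K\delta$ throughout $\mathcal H$. Theorem 2(ii), Theorem 4 and Lemma 1 give the left inequality as $\delta\to0$. The right inequality is Theorem 2(i) for the adversary $\mathcal A_{Jr}$. ∎

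## E Proof of Theorem 7: existence of the attacks

**Lemma 12.** *Let $P\subset\mathbb R^k$ be a polytope, with Lebesgue measure of its own dimension. Let $G$ be a bounded convex function on $P$ with minimum $1$. The probability measure $\nu$ with density proportional to $G^{-(2k+1)}$ satisfies $\int G\,d\nu\le2$.*

*Proof.* Let $m=\dim P\le k$. If $m=0$, then $\nu$ is a point mass and the claim is immediate. Otherwise, translate a minimizer of $G$ to the origin. For $0<t\le1$, we have $tP\subseteq P$ and $G(tu)\le1+t(G(u)-1)$. Hence

$$\Psi(t):=t^m\int_P\big(1+t(G-1)\big)^{-2k}\ \le\ \int_{tP}G^{-2k}\ \le\ \Psi(1).$$

It follows that

$$0\le\Psi'(1)=(m-2k)\int_PG^{-2k}+2k\int_PG^{-2k-1}.$$

Therefore $\int G\,d\nu\le2k/(2k-m)\le2$. ∎

We prove (3) by applying Lemma 10, with $\rho=e^{-(4k+2)/s}$ and with $\mathcal M$ the set of blind attacks satisfying $\mathbb Ee^{d(X,Z)/s}\le2$. Fix losses $\ell^1,\dots,\ell^m$ and a cover as in that lemma. Put $u^j=\bar\ell(q^j)\in\mathbb R^k$. We randomize only over these summed vectors, which makes the bound independent of the number of losses.

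▷ *Step 1: a slowly varying distribution.* Put

$$d_j(x)=\min_{z\in C_j}d(x,z),\qquad N(x)=\{j:d_j(x)<\infty\},\qquad P_x=\operatorname{conv}\{u^j:j\in N(x)\}.$$

The sets $\{d_j\le n\}$ are closed. Applying selection on each of them gives a Borel map $a_j$ into $C_j$ with $d(x,a_j(x))=d_j(x)$.

A *representation* of $u\in P_x$ is a probability vector $\alpha$ on $N(x)$ with $\sum_j\alpha_ju^j=u$. Define

$$G_x(u)=\min\Big\{\sum_j\alpha_je^{d_j(x)/s}:\ \alpha\text{ represents }u\Big\}. \tag{10}$$

This function is bounded and convex. Its minimum is $1$, because $d_j(x)=0$ for some $j$. Let $\nu_x$ be the measure that Lemma 12 associates with $G_x$.

Suppose that $d(x,x')\le1$. Then $N(x)=N(x')$, and $|d_j(x)-d_j(x')|\le1$ for $j$ in this set. Hence $P_x=P_{x'}$ and $e^{-1/s}\le G_{x'}/G_x\le e^{1/s}$. The unnormalized density and its integral each change by a factor of at most $e^{(2k+1)/s}$. Thus

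$$\nu_{x'}\le\rho^{-1}\nu_x . \tag{11}$$

We use two representations of each $u\in P_x$.

- The attack uses $\alpha^x(u)$, the minimizer in (10) of least Euclidean norm.
- The classifiers use $\lambda^x(u)$, the representation of least Euclidean norm among all representations. It depends on $x$ only through $N(x)$.

Both are semialgebraic in $u$, and hence Borel. They and $\nu_x$ depend on $x$ only through the Borel vector $(d_j(x))_j$, which takes countably many values. So all the constructions below are measurable.

▷ *Step 2: the attack.* Given $X$, and independently of $Y$, draw $\xi\sim\nu_X$ and then $I\sim\alpha^X(\xi)$. Put $Z=a_I(X)$. This attack is blind and has $Z\in C_I$. By Lemma 12,

$$\mathbb E\big[e^{d(X,Z)/s}\mid X\big]=\int G_X\,d\nu_X\le2,$$

so it belongs to $\mathcal M$. Since $\alpha^X(\xi)$ represents $\xi$,

$$\mathbb E[u^I\mid X,Y]=\int u\,d\nu_X(u). \tag{12}$$

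▷ *Step 3: a robust classifier for each loss.* Define

$$v^i(x)=\int\sum_j\lambda^x_j(u)\,\ell^i(q^j)\ d\nu_x(u).$$

This is a convex combination of the vectors $\ell^i(q^j)$, so it lies in $S_{\ell^i}$. The map $v^i$ takes countably many values. Lemma 8 therefore gives a Borel classifier $h^i$ with $\ell^i(h^i(x))\le v^i(x)$ for all $x$.

If $d(x,x')\le1$, then $\lambda^x=\lambda^{x'}$. The integrand is nonnegative, so (11) gives $v^i(x')\le\rho^{-1}v^i(x)$. Consequently

$$\rho V_{\ell^i}\le\rho R_{\ell^i}(h^i)\le\mathbb E\,v^i_Y(X). \tag{13}$$

Since $\lambda^x(u)$ represents $u$, we have $\sum_iv^i(x)=\int u\,d\nu_x(u)$. Summing (13) over $i$ and using (12) gives

$$\rho\sum_iV_{\ell^i}\ \le\ \mathbb E\,u^I_Y=\mathbb E\,\bar\ell_Y(q^I).$$

This is (7), so Lemma 10 proves (3).

▷ *Part (i).* Note that $4k+2\le5k$. By Jensen's inequality, the attack in (3) has $\mathbb E\,d(X,Z)\le s$.

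If $J\ge5k$, take $s=J$ and use $e^{5k/J}\le1+10k/J$.

If $J<5k$, use the attack for $s=5k$ with probability $J/(5k)$, and the identity otherwise. The mean budget is at most $J$. Since $B_\ell$ is concave and nonnegative, the mixture satisfies

$$B_\ell(\mu)\ge\frac J{5ek}V_\ell\ge\frac J{J+14k}V_\ell .$$

▷ *Part (ii).* Take $s=10k/\epsilon$. For a loss with values in $[0,1]^k$, (3) gives $B_\ell(\mu)\ge V_\ell-\epsilon/2$. Markov's inequality gives

$$\Pr[d(X,Z)>J]\le2e^{-J/s}\le\epsilon/2 .$$

Replace $Z$ by $X$ on this event. The new attack is blind and $J$-step, and the expected loss of each classifier changes by at most $\epsilon/2$. ∎
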